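# Mixture Decompositions of Interaction Models with Independent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $2^h$ product distributions of $N$ binary variables in which the weights form a product distribution of $h$ binary variables. Montúfar asked how large a mixture with constrained weights must be to contain the model of interactions up to order $l$. The bound he recorded for independent weights is $h\le 2^{N-1}$. We show that for $2\le l\le N^{1/5}$ the smallest $h$ has order $d\log d$, where $d$ is the dimension of the interaction model. In particular, Ising models require $h=\Theta(N^2\log N)$, a logarithmic factor more than parameter counting predicts. The lower bound comes from explicit distributions on a face of the model. The upper bound comes from a sampling theorem: $d$ independent coins, conditioned on any event of positive probability, can be simulated exactly by one toss each of $O(d\log d)$ independent coins with suitable biases.

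## 1 Introduction

A mixture model becomes less expressive when its weights must themselves belong to a model. In this paper we determine the cost of the simplest such constraint, independence.

Let $\mathcal X=\{0,1\}^N$. The interaction model $\mathcal E^l$ consists of the distributions $p\propto 2^{-H}$ on $\mathcal X$ whose energy $H$ is a polynomial of degree at most $l$. Its dimension is
$$d=\sum_{j=1}^l\binom Nj .$$
The closure $\overline{\mathcal E^1}$ is the set of product distributions, and $\mathcal E^2$ is the Ising model with arbitrary couplings and fields. All logarithms have base two.

Montúfar (2010, Section 1) introduced the models
$${}^n\mathcal M^k_m=\Big\{\sum_{y\in[m]}\alpha(y)f_y:\ f_y\in\overline{\mathcal E^k},\ \alpha\in\overline{\mathcal E^n([m])}\Big\}$$
and asked when they contain $\overline{\mathcal E^l}$. We take the hidden variables to be binary, so $m=2^h$ and $[m]=\{0,1\}^h$.

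For $k\ge2$, uniform weights and $h=N$ suffice. Indeed, every distribution on $\mathcal X$ is a uniform mixture of $2^N$ distributions with at most two support points (Walker, 1977), and these lie in $\overline{\mathcal E^2}$ (Kahle, 2010). The constraint can be far more expensive for $k=1$, so we study
$$h_n(N,l):=\min\{h:\ {}^n\mathcal M^1_{2^h}\supseteq\overline{\mathcal E^l}\}.$$

Montúfar (2010) records $h_1(N,l)\le2^{N-1}$, with reference to Montúfar & Ay (2011), and raises the question of its optimality. We know of no earlier polynomial bound, even for $l=2$. The bounds of Montúfar (2013) concern free weights. The representations of Montúfar & Rauh (2017) use undirected models, whose hidden variables are in general dependent. Our main result is
$$h_1(N,l)=\Theta(d\log d)\qquad\text{uniformly for }2\le l\le N^{1/5}.$$
Thus for fixed $l\ge2$ the optimal number of components is $N^{\Theta(N^l)}$.

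A small example shows why parameter counting fails. The numbers $0,1,2,4,8,16$ are subset sums of $-5,1,7,9$ (see Moulton, 2001). By conditioning four coins we can therefore obtain a distribution on six points with energies $0,\beta,2\beta,4\beta,8\beta,16\beta$. For unconditioned coins, energies measured from the likeliest outcome are subset sums of *nonnegative* numbers. Four nonnegative numbers cannot produce these six values.

The gap between signed and nonnegative subset sums is known from the analysis of the discrete Newton method. A geometrically growing sequence of subset sums of $d$ reals has length $O(d\log d)$ by a lemma of Goemans. Goldmann showed this to be sharp, using the Fourier construction of Håstad (1994). For nonnegative reals the length is at most $d$. See Radzik (1998) and Hadzhi-Manich (2023).

To turn this gap into a theorem on mixtures we solve two problems. For the lower bound, we place order $d\log d$ energy scales above the ground state of a polynomial in only $N$ variables, on a face that forces all components to be point masses. For the upper bound, we realize the normalizing constant exactly with a bounded number of tosses. Exact sampling of this kind was studied for dice by Feldman et al. (1993) and Viglietta (2015).

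## 2 Preparations

The sets ${}^n\mathcal M^1_{2^h}$ are compact and increase with $h$. In particular, such a set contains $\overline{\mathcal E^l}$ as soon as it contains $\mathcal E^l$. Our lower bounds therefore also hold if only strictly positive distributions have to be represented.

**Definition 1. (Coins)** *A distribution $p$ is generated by $h$ coins if it is the image of a product distribution on $\{0,1\}^h$ under some map. Both the biases and the map may depend on $p$.*

**Lemma 2. (Faces)** *Let $G$ and $H$ have degree at most $l$. Suppose that $G\ge0$ on $\mathcal X$ and that its zero set $F$ is nonempty. Then the distribution proportional to $1_F2^{-H}$ lies in $\overline{\mathcal E^l}$.*

*Proof.* Normalize $2^{-H-tG}$ and let $t\to\infty$. □

Call a subset of $\mathcal X$ *separated* if no two of its points differ in exactly one coordinate. The next lemma is the support argument of Montúfar (2010, Theorem 11).

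**Lemma 3. (Separated supports)** *Every image in $\mathcal X$ of a distribution from $\overline{\mathcal E^n(\{0,1\}^h)}$ belongs to ${}^n\mathcal M^1_{2^h}$. Conversely, every member of ${}^n\mathcal M^1_{2^h}$ with separated support is such an image.*

*Proof.* Point masses are product distributions, which gives the first claim. A component of positive weight is supported on a subcube inside the support of the mixture. If that support is separated, the subcube is a point. □

**Lemma 4. (Energy scales)** *Let $H$ be a function on a finite set $F$ with minimum $0$. Suppose it takes positive values $E_1,\dots,E_L$ with $E_{i+1}>2E_i$. Then for all sufficiently large $\beta$, the distribution $p\propto2^{-\beta H}$ on $F$ is not generated by fewer than $L$ coins.*

*Proof.* Suppose that $h<L$ coins generate $p$. Discard deterministic coins and label a likelier side of each remaining coin by $0$. An outcome $y$ then has probability $\kappa2^{-c\cdot y}$, where $2^{-h}\le\kappa\le1$ and, after reordering, $0\le c_1\le\dots\le c_h$.

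Let $\sigma(x)$ be the minimum of $c\cdot y$ over the outcomes mapped to $x$. Then
$$2^{-h-\sigma(x)}\le p(x)\le2^{h-\sigma(x)}.$$
The normalizing constant of $p$ lies in $[1,|F|]$, so
$$|\sigma(x)-\beta H(x)|\le L+\log|F|.$$
If $\beta$ is large in terms of $H$, we obtain positive subset sums $\sigma_1,\dots,\sigma_L$ of the $c_j$ with $\sigma_{i+1}\ge2\sigma_i$.

Put $S_j=c_1+\dots+c_j$ and $S_0=0$. A subset sum $\sigma\in(S_{j-1},S_j]$ uses some $c_i$ with $i\ge j$. Hence $2\sigma>S_{j-1}+c_j=S_j$. Each of these $h$ intervals thus contains at most one $\sigma_i$, which contradicts $h<L$. □

## 3 Mixture Decompositions

**Theorem 5. (Independent weights)** *There are absolute constants $c,C>0$ such that, for all sufficiently large $N$ and all $2\le l\le N^{1/5}$,*
$$c\,d\log d\le h_1(N,l)\le C\,d\log d.$$

The two inequalities are proved in Theorems 6 and 9.

### A face with many energy scales

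**Theorem 6. (Lower bound)** *As $N\to\infty$, uniformly for $2\le l\le N^{1/5}$,*
$$h_1(N,l)\ge\big(\tfrac12-o(1)\big)\,d\,l\log(N/l^3).$$

Since $d\le N^l$, the right side is at least $(\frac15-o(1))d\log d$. For fixed $l$ it is $(\frac12-o(1))d\log d$.

*Proof of Theorem 6.*

**1. A table of vectors.** Let $s\ge4$ and $b=2^s$. Index the entries of $u\in\{0,1\}^b$ by $z\in\{0,1\}^s$. For $\gamma\subseteq[s]$ define the linear form
$$\varphi_\gamma(u)=\sum_z(-1)^{\sum_{i\in\gamma}z_i}u_z .$$
Let $\Gamma=\{\gamma\subseteq[s]:|\gamma|\ge2\}$. This family has $b-s-1$ members, whose average size is at least $s/2$.

For $\gamma\in\Gamma$ and $1\le j\le|\gamma|-1$, choose $2^j-1$ vectors of even weight in $\{0,1\}^\gamma$. Let $u^{\gamma,j}$ be the indicator of those $z$ whose restriction to $\gamma$ is a chosen vector. Its entries depend only on that restriction, so
$$\varphi_\gamma(u^{\gamma,j})=(2^j-1)2^{s-|\gamma|},\qquad \varphi_{\gamma'}(u^{\gamma,j})=0\quad\text{if }\gamma'\not\subseteq\gamma.\tag{1}$$
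There are at most $bs$ table entries $\tau=(\gamma,j)$.

**2. A separated face.** Form $\mu\ge l$ disjoint groups of variables. Each group consists of $g$ blocks $x^B\in\{0,1\}^b$ and one selector bit $w_\tau$ for each table entry. This uses at most $\mu b(g+s)$ variables. Let $F\subseteq\mathcal X$ be defined by the following conditions.

- (a) Within a group, no two selector bits both equal $1$, and no two bits from different blocks both equal $1$.
- (b) Within a group, $\sum_Bx^B=\sum_\tau w_\tau u^\tau$.
- (c) The selector bits of all groups sum to $l$.
- (d) All variables outside the groups are $0$.

Add the products of the pairs in (a) to the squared residuals of the linear equations (b)–(d). The result is a nonnegative polynomial of degree two with zero set $F$.

A point of $F$ is specified by $l$ blocks $B_1,\dots,B_l$ in distinct groups and a table entry $(\gamma_i,j_i)$ for each. The block $B_i$ equals $u^{\gamma_i,j_i}$, and all other blocks vanish. Flipping a single variable violates (b), (c) or (d), so $F$ is separated.

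**3. The energy.** A *pattern* is a set $\xi=\{(B_1,\gamma_1),\dots,(B_l,\gamma_l)\}$ with blocks in distinct groups and all $\gamma_i\in\Gamma$. The number of patterns is
$$P=\binom\mu l(g|\Gamma|)^l.$$
Put $\|\xi\|=\sum_i|\gamma_i|$ and $\Phi_\xi(x)=\prod_i\varphi_{\gamma_i}(x^{B_i})$. List the patterns as $\xi_1,\dots,\xi_P$ in order of nonincreasing $\|\xi\|$. Define
$$H=\sum_{r=1}^{P-1}\varepsilon^r\Phi_{\xi_r}.$$
This polynomial has degree at most $l$.

Let $x\in F$ have pattern $\xi_r$ and indices $j_1,\dots,j_l$. By (1), $\Phi_{\xi'}(x)$ vanishes unless $\xi'$ has the same blocks and $\gamma_i'\subseteq\gamma_i$ for all $i$. Such a pattern either equals $\xi_r$ or comes later in the list. Hence $H(x)=0$ if $r=P$. If $r<P$, then as $\varepsilon\downarrow0$ with all other parameters fixed,
$$H(x)=\varepsilon^r\Big(2^{ls-\|\xi_r\|}\prod_{i=1}^l(2^{j_i}-1)+O(\varepsilon)\Big).\tag{2}$$
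In particular, $\min_FH=0$ for small $\varepsilon$.

**4. Counting scales.** Fix $r<P$. Start with all $j_i=1$ and raise one index at a time until $j_i=|\gamma_i|-1$ for all $i$. This visits $\|\xi_r\|-2l+1$ points of $F$. Each step multiplies the leading term of (2) by a factor
$$\frac{2^{j+1}-1}{2^j-1}>2.$$
Values belonging to different $r$ differ by factors tending to infinity as $\varepsilon\downarrow0$.

The average of $\|\xi\|$ over all patterns is at least $ls/2$, and omitting $\xi_P$ does not decrease it. For small $\varepsilon$, the hypothesis of Lemma 4 therefore holds on $F$ with
$$L\ge(P-1)\,l\,(s/2-2).\tag{3}$$
The distribution proportional to $1_F2^{-\beta H}$ lies in $\overline{\mathcal E^l}$ by Lemma 2. Lemmas 3 and 4 give $h_1(N,l)\ge L$.

**5. Parameters.** Put $\lambda=\lceil\log N\rceil$ and choose
$$\mu=l^2\lambda,\qquad s=\Big\lfloor\log\frac N{l^3\lambda^3}\Big\rfloor,\qquad g=\Big\lfloor\frac N{\mu b}\Big\rfloor-s.$$
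Then $\mu b(g+s)\le N$ and $N/(\mu b)\ge l\lambda^2$. Moreover,
$$\binom\mu l=\big(1-O(1/\lambda)\big)\frac{\mu^l}{l!},\qquad g^l=\big(1-O(1/\lambda)\big)\Big(\frac N{\mu b}\Big)^l,\qquad|\Gamma|^l=\big(1-O(l^4\lambda^4/N)\big)b^l.$$
For $l\le N^{1/5}$ it follows that $P=(1-o(1))N^l/l!=(1+o(1))d$. Also $s=(1-o(1))\log(N/l^3)$. Substituting in (3) proves the theorem. □

### A matching construction

We use a single round of rejection sampling and assign all rejected mass to a likeliest state. The following two lemmas make this procedure exact. They are proved in the Appendix.

**Lemma 7. (Removing signs)** *For $D\ge2$ and $a\in\mathbf R^D$ there is a list of $O(D\log D)$ nonnegative numbers, with repetitions allowed, such that every nonnegative number $a\cdot v$ with $v\in\{-1,0,1\}^D$ is the sum of a sublist.*

**Lemma 8. (Exact proposals)** *Let $M\ge1$ be an integer and $Q=2^M$. Let $(u_x)$ be a finite family of integers in $[0,MQ]$ with $\sum_x2^{-u_x/Q}\le1-2/Q$. Then $11M$ independent coins with suitable biases admit disjoint events $B_x$ with $\Pr(B_x)=2^{-u_x/Q}$.*

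**Theorem 9. (Upper bound)** *Let $d\ge2$, let $\mathcal Y$ be a set of at most $2^d$ points, and let $A_x\in\{0,1\}^d$ for $x\in\mathcal Y$. For every $\theta\in\mathbf R^d$, the distribution $p(x)=2^{-\theta\cdot A_x}/Z$ on $\mathcal Y$ is generated by $O(d\log d)$ coins, with an absolute implied constant. In particular, $h_1(N,l)=O(d\log d)$ for all $2\le l\le N$.*

Taking $\mathcal Y\subseteq\{0,1\}^d$ and $A_x=x$ gives the statement about conditioned coins in the abstract.

*Proof of Theorem 9.* Put $M=2d+2$ and $Q=2^M$. Choose $x_0$ with $p(x_0)\ge2^{-d}$. For $x\ne x_0$ set
$$u_x=\min\{MQ,\lfloor-Q\log p(x)\rfloor\},\qquad q_x=2^{-u_x/Q}.$$
Since $2^{1/Q}\le1+1/Q$, we have $p(x)\le q_x\le p(x)+1/Q$. Therefore
$$\sum_{x\ne x_0}q_x\le1-2^{-d}+2^d/Q\le1-2/Q.$$
Lemma 8 provides disjoint events $B_x$ of probability $q_x$, using $O(d)$ coins.

Now consider the nonnegative numbers
$$E_x=\log\frac{q_x}{p(x)}=\theta\cdot A_x+\log Z-\frac{u_x}Q .$$
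Since $u_x<Q^2$, each $E_x$ is a $\{-1,0,1\}$-combination of the same $5d+5$ numbers
$$\theta_1,\dots,\theta_d,\qquad\log Z,\qquad2^t\quad(-M\le t<M).$$
By Lemma 7 there are $O(d\log d)$ numbers $c_j\ge0$ and index sets $I_x$ with $E_x=\sum_{j\in I_x}c_j$.

Toss further independent coins with success probabilities $2^{-c_j}$. Output $x\ne x_0$ if $B_x$ occurs and all coins in $I_x$ succeed. In every other case output $x_0$. Each $x\ne x_0$ has probability $q_x2^{-E_x}=p(x)$, so $x_0$ has the right probability as well.

For $\mathcal E^l$, let $A_x$ list the nonconstant multilinear monomials of degree at most $l$. Lemma 3 and compactness give the last claim. □

The logarithmic factor already occurs for sparse pair interactions.

**Corollary 10. (Bounded degree)** *There are graphs $G_N$ on $N$ vertices, of uniformly bounded degree, for which the smallest $h$ such that ${}^1\mathcal M^1_{2^h}$ contains all Ising distributions on $G_N$, with arbitrary fields, is $\Theta(N\log N)$.*

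*Proof.* The upper bound is Theorem 9 with $d=O(N)$.

For the lower bound, use the table from Theorem 6 with $b=\Theta(N^{1/4})$, and take $g=\lfloor\delta N/b\rfloor$ blocks for a small constant $\delta>0$. Build a Boolean circuit that reads binary names of a block $B$ and a table entry $\tau$. It writes $u^\tau$ into $B$ and zero into the other blocks, and writes zero everywhere if a name is invalid.

Decoding the names takes $O(g+bs)$ gates, forming $u^\tau$ takes $O(b^2s)$, and writing it takes $O(gb)$. At the cost of a constant factor we may use only binary AND, NOT and copy gates, with fan-out at most two. Assign two variables, constrained to be equal, to each input and each gate. For small $\delta$ this uses at most $N$ variables. Set the remaining ones to zero.

The valid assignments form a separated set $F$. The relation $w=uv$ is the zero set of
$$uv-2(u+v)w+3w,\tag{4}$$
which is nonnegative on $\{0,1\}^3$ (Rosenberg, 1975). The other constraints are linear equations in at most two variables. So $F$ is the zero set of a nonnegative quadratic polynomial whose interaction graph $G_N$ has bounded degree.

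Apply steps 3 and 4 of the proof of Theorem 6 to patterns consisting of a single pair $(B,\gamma)$. They give a linear energy with minimum zero on $F$ and at least $(g|\Gamma|-1)(s/2-2)=\Omega(N\log N)$ scales. The limit in Lemma 2 is taken within the Ising model on $G_N$, so Lemmas 3 and 4 finish the proof. □

### The full simplex, and weights from more general models

Two simpler results put Theorem 5 in context. The first shows that the bound $m=2^{2^{N-1}}$ for arbitrary distributions can be improved by exactly a factor of two.

**Proposition 11.** *We have $h_1(N,N)=2^{N-1}-1$.*

*Proof.* Conditioning on the first $N-1$ variables writes any distribution as a mixture of $2^{N-1}$ product distributions (Montúfar, 2010, Theorem 9). The weights are generated by $2^{N-1}-1$ coins with suitable biases: report the position of the first success, or that there was none.

Conversely, the vectors of even weight form a separated set. By Lemma 3, the simplex on this set must be covered by finitely many polynomial images of $[0,1]^h$. Its dimension is $2^{N-1}-1$. □

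The second shows that correlated weights can avoid the logarithm.

**Proposition 12.** *For fixed $2\le n\le l$,*
$$h_n(N,l)=\Omega(N^{l/n})\qquad\text{and}\qquad h_n(N,l)=O(N^{\lceil l/n\rceil}).$$
*If $n$ divides $l$, the smallest sufficient weight model therefore has dimension $\Theta(d)$.*

*Proof.* Introduce a hidden bit $y_S$ for each nonempty $S\subseteq[N]$ with $|S|\le\lceil l/n\rceil$. A sum of penalties (4) enforces $y_S=\prod_{i\in S}y_{\{i\}}$. On its zero set, every monomial of degree at most $l$ in the $y_{\{i\}}$ is a product of at most $n$ hidden bits. Lemmas 2 and 3 give the upper bound.

The vectors of weight $l$ form a separated set, namely the zero set of $(\sum_i x_i-l)^2$. Every function on this set is a polynomial of degree at most $l$. By Lemmas 2 and 3, its probability simplex must be covered by finitely many linear images of $\overline{\mathcal E^n(\{0,1\}^h)}$. This closure is a finite union of exponential families, one for each face of the marginal polytope, each of dimension at most $h^n$. Hence $h^n\ge\binom Nl-1$. □

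## 4 Concluding Remarks

With independent binary weights and product components, the optimal mixture size for $\mathcal E^l$ is $2^{\Theta(d\log d)}$ when $2\le l\le N^{1/5}$, and $2^{2^{N-1}-1}$ when $l=N$. We leave the following questions open.

- For fixed $l\ge2$, does $h_1(N,l)/(d\log d)$ tend to $1/2$? We proved only that its lower limit is at least $1/2$ and that it is bounded.
- The logarithmic factor is present for $2\le l\le N^{1/5}$ and absent for $l=N$. Where does it disappear?
- Proposition 12 leaves a gap when $n$ does not divide $l$. The first case is $h_2(N,3)$, whose order lies between $N^{3/2}$ and $N^2$.

## Appendix

The first proof uses the standard pigeonhole bound for sets with distinct subset sums. A related argument on sorted linear forms appears in Kane, Lovett & Moran (2019).

*Proof of Lemma 7.* Let $V$ be the set of positive numbers $a\cdot v$ with $v\in\{-1,0,1\}^D$. We may assume that it is nonempty. Let $K$ be the power of two with $64D^2\le K<128D^2$. Write
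$$W_t=\{a\cdot v:v\in\mathbf Z^D,\ \|v\|_\infty\le t\},\qquad\text{so that }|W_t|\le(2t+1)^D.$$

**1. Few intervals cover $V$.** Put $E_1=\min V$. Let $E_{i+1}$ be the least element of $V$ that is at least $KE_i$, as long as one exists. The intervals $[E_i,KE_i)$ cover $V$.

There are fewer than $3D$ of them. Otherwise the sums $\sum_{i\le3D}n_iE_i$ with integers $0\le n_i<K$ would be distinct elements of $W_{3DK}$. This would give $K^3\le6DK+1$, which is false.

**2. Few numbers generate the remainders.** Put $\tau_i=E_i/K$. Write each $E\in V\cap[E_i,KE_i)$ as
$$E=n\tau_i+R,\qquad n\in\mathbf Z,\quad K\le n<K^2,\quad0\le R<\tau_i.$$
Then $KR=KE-nE_i\in W_{2K^2}$.

Go through all positive remainders, from all intervals, in increasing order. Keep a remainder if it is not a $\{-1,0,1\}$-combination of those already kept. The kept numbers $r_1<\dots<r_q$ have distinct subset sums, since a coincidence would express the largest number involved through earlier ones.

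After multiplication by $K$, the subset sums of the first $\min(q,K)$ kept numbers lie in $W_{2K^3}$. Thus
$$\min(q,K)\le D\log(5K^3)<K,$$
and so $q\le D\log(5K^3)<K$.

**3. One offset per interval removes the signs.** By construction, a remainder from the $i$th interval has the form
$$R=\sum_{r_j<\tau_i}\epsilon_jr_j,\qquad\epsilon_j\in\{-1,0,1\}.$$
Since $q<K$, the number $o_i=K\tau_i-\sum_{r_j<\tau_i}r_j$ is nonnegative. We obtain
$$E=(n-K)\tau_i+o_i+\sum_{r_j<\tau_i}(1+\epsilon_j)r_j.$$
It therefore suffices to list the numbers $2^t\tau_i$ for $0\le t<2\log K$, the numbers $o_i$, and two copies of each $r_j$. The length of this list is at most
$$3D(2\log K+1)+2D\log(5K^3)=O(D\log D).\qquad\square$$

The second proof rests on the equidistribution of random subset sums in a finite group, an idea that goes back to Erdős & Rényi (1965). We apply it to the logarithms of the outcome probabilities, modulo one.

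*Proof of Lemma 8.*

**1. Coins with equidistributed energy.** For $a\in\{0,\dots,Q-1\}^{5M}$, let $Y$ have the product distribution $\Pr(Y=y)=\kappa2^{a\cdot y/Q}$ on $\{0,1\}^{5M}$. Its success probabilities $p_j$ lie in $[1/2,2/3]$. Hence for every real $\omega$,
$$|1-p_j+p_je^{i\omega}|^2\le1-\tfrac49(1-\cos\omega).$$
Let $\nu$ be the distribution of $a\cdot Y$ modulo $Q$. Its Fourier coefficients are
$$\hat\nu(t)=\prod_j\big(1-p_j+p_je^{2\pi ita_j/Q}\big).$$

Choose the $a_j$ independently and uniformly. For $t\not\equiv0$ modulo $Q$, the mean of $\cos(2\pi ta_j/Q)$ is zero. So the mean of $|\hat\nu(t)|^2$ is at most $(5/9)^{5M}\le Q^{-4}$, and the mean of $|\hat\nu(t)|$ is at most $Q^{-2}$. We can therefore fix $a$ with $\sum_{t\not\equiv0}|\hat\nu(t)|\le1/Q$. Fourier inversion gives
$$\frac{1-1/Q}Q\le\nu(\rho)\le\frac{1+1/Q}Q\qquad\text{for all }\rho.\tag{5}$$

**2. Cutting outcomes into cells.** For $0\le\rho<Q$ put $w_\rho=\kappa2^{\rho/Q-M}$. An outcome $y$ with $a\cdot y\equiv\rho$ has probability $2^ew_\rho$, where $e=M+\lfloor a\cdot y/Q\rfloor\le6M$. Using $6M$ additional fair coins, split it into $2^e$ events of probability $w_\rho$. Call these the cells of class $\rho$. Their total probability is $\nu(\rho)$.

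**3. Distributing the cells.** We assign to $x$ cells of class $\rho$ with total probability
$$2^{-u_x/Q}\,\nu(\rho+u_x)=w_\rho\sum_{y:\ a\cdot y\equiv\rho+u_x}2^{M+\lfloor(a\cdot y-u_x)/Q\rfloor}.$$
This is a whole number of cells, because $u_x\le MQ$ makes every exponent nonnegative. By (5), the total demand on class $\rho$ is at most
$$\Big(1-\frac2Q\Big)\frac{1+1/Q}Q\le\frac{1-1/Q}Q\le\nu(\rho).$$
So the cells can be assigned disjointly. Let $B_x$ be the union of the cells assigned to $x$. Summing over $\rho$ gives $\Pr(B_x)=2^{-u_x/Q}$. □

## References

Erdős, P. & Rényi, A. (1965). Probabilistic methods in group theory. *J. Analyse Math.*, 14, 127–138.

Feldman, D., Impagliazzo, R., Naor, M., Nisan, N., Rudich, S. & Shamir, A. (1993). On dice and coins: models of computation for random generation. *Information and Computation*, 104, 159–174.

Hadzhi-Manich, D. (2023). On longest geometrically increasing sequences. Research Science Institute report, MIT.

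Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7, 484–492.

Kahle, T. (2010). Neighborliness of marginal polytopes. *Contributions to Algebra and Geometry*, 51, 45–56.

Kane, D., Lovett, S. & Moran, S. (2019). Near-optimal linear decision trees for k-SUM and related problems. *J. ACM*, 66(3).

Montúfar, G. (2010). Mixture decomposition of distributions using a decomposition of the sample space. MPI MiS Preprint 39/2010.

Montúfar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49, 23–39. arXiv:1008.0204.

Montúfar, G. & Ay, N. (2011). Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23, 1306–1319.

Montúfar, G. & Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. *Int. J. Approx. Reasoning*, 88, 531–546. arXiv:1508.03606.

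Moulton, D. P. (2001). Representing powers of numbers as subset sums of small sets. *J. Number Theory*, 89, 193–211.

Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Vol. 1. Kluwer.

Rosenberg, I. G. (1975). Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 71–74.

Viglietta, G. (2015). Simulating a die roll by flipping two coins. arXiv:1506.00086.

Walker, A. J. (1977). An efficient method for generating discrete random variables with general distributions. *ACM Trans. Math. Software*, 3, 253–256.
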